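\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bc}{\bar c}
\newcommand{\tx}{\tilde x}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Null}{Null}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
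\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\begin{document}

\title[Uniform Rates for Convex-Composite Optimization]{Uniform Quadratic Convergence and the Optimal Order of Newton-Type Methods for Convex-Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convex-composite optimization, Newton's method, piecewise linear-quadratic, growth conditions, degeneracy, deflation, evaluation complexity}

\begin{abstract}
We study local rates of convergence for minimizing $f(x)=h(c(x))$, where $h$ is a piecewise linear-quadratic or more general semialgebraic convex function and $c$ has a Lipschitz $r$th derivative. We assume only that an exact penalty function grows with order $p<r+1$ away from the solution set. Minimizers need not be isolated and multipliers need not be unique. We give a Newton-type method that reaches accuracy $\epsilon$ after
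\[
\frac{\log\log(1/\epsilon)}{\log(r+2-\lfloor p\rfloor)}+O(1)
\]
evaluations of $c$ and its first $r$ derivatives. The additive constant and the radius of convergence are the same for all $c$ with given smoothness and growth constants, however close to degenerate the problem is. For $r=p=2$ this is quadratic convergence, uniform over the class, although no uniform one-step estimate of order greater than $3/2$ exists. Already for $h=|\cdot|$, the bound is optimal among deterministic methods up to the additive constant, and no superlinear rate can be guaranteed when $p\ge r+1$.
\end{abstract}
\maketitle

\section{Introduction}
We ask how fast a Newton-type method can converge on the \emph{convex-composite} problem
\begin{equation}\tag{$\mathbf P$}\label{P}
\min_{x\in\R^n}\ f(x):=h(c(x)),
\end{equation}
where $h:\R^m\to\R\cup\{+\infty\}$ is closed, proper and convex, and $c:\R^n\to\R^m$ is smooth. The principal case is that of a piecewise linear-quadratic (PLQ) function $h$, which covers nonlinear programming (NLP), minimax problems and robust regression. Our results also cover second-order cone and semidefinite constraints.

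Newton's method for \eqref{P} obtains $(x^{k+1},y^{k+1})$ from the optimality conditions of
\begin{equation}\tag{$\mathbf P_k$}\label{Pk}
\min_{x\in\R^n}\ h\big(c(x^k)+\nabla c(x^k)[x-x^k]\big)+\tfrac12[x-x^k]^\top H_k[x-x^k],
\end{equation}
where $H_k=\sum_iy_i^k\nabla^2c_i(x^k)$. Womersley \cite{Wo} analyzed this iteration for finite polyhedral $h$. Burke and Engle \cite[Theorem 7.3]{BE} proved local quadratic convergence for PLQ $h$ and $\mathcal C^3$-smooth $c$ under nondegeneracy, strict criticality and second-order sufficiency. Sarabi \cite{Sa}, extending a theorem of Bonnans \cite{Bo} for NLP, showed that second-order sufficiency and a unique multiplier are enough for fast local convergence. Mohammadi, Mordukhovich and Sarabi \cite{MMS} treated nonpolyhedral constraints under an additional calmness condition. Most recently, Hang and Sarabi \cite{HS} proved that a stabilized form of \eqref{Pk} converges superlinearly for PLQ $h$ under second-order sufficiency alone.

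These theorems have two features in common. They require a multiplier that satisfies a second-order sufficient condition, so the minimizer is isolated. They also concern one problem at a time, with a neighborhood and a rate constant that may deteriorate as the problem approaches a degenerate one. For instance, $f(x)=|x^2-a^2|$ satisfies the hypotheses of \cite{BE} at $x=a$ for every $a\in(0,1]$, with smoothness and quadratic growth constants independent of $a$. Yet from a fixed starting point Newton's method needs on the order of $\log(1/a)$ iterations before its quadratic rate appears (Example \ref{ex:newton}).

Our goal is to remove both restrictions. Suppose that $c$ has a Lipschitz $r$th derivative and that $f$, in penalized form, grows at least like the $p$th power of the distance to its set of minimizers, where $1\le p<r+1$. We construct a method whose iterates converge to a local minimizer $x^*$ and satisfy
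\begin{equation}\label{eq:intro}
\norm{x^k-x^*}\le 2^{-\kappa^{k-k_0}}\quad\text{for all }k,\qquad \kappa=r+2-\lfloor p\rfloor .
\end{equation}
All but at most $k_0$ iterations evaluate $c$ and its first $r$ derivatives at a single point, and the others do so at two points. The constant $k_0$ and the radius of convergence depend only on $h$, the dimension, and the smoothness and growth constants. They do not depend on a complementarity margin, on a smallest nonzero singular value, or on the limit $x^*$. On each individual problem the convergence also has Q-order $\kappa$. The hypotheses of \cite[Theorem 7.3]{BE}, and the second-order condition of \cite{HS}, imply ours with $r=p=2$, where $\kappa=2$. To our knowledge the uniform bound is new even under those hypotheses. A matching lower bound shows that $\kappa$ cannot be increased for any $r$ and $p$.

The example above shows that \eqref{Pk} itself cannot achieve \eqref{eq:intro}, so the iteration must change. Ours uses the derivatives of the individual components of $c$, and it is safeguarded by globally minimizing a regularized Taylor model, which may be nonconvex when $r\ge2$. We count evaluations of $c$, not arithmetic operations, and we make no attempt to keep $k_0$ small.

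Regularized Taylor models for composite problems are studied in \cite{NN}. The direct analysis of such a model gives the order $(r+1)/p$, which is smaller than $\kappa$ whenever $p>1$. For $r=p=2$ this is the order $3/2$ obtained by Anitescu \cite{An} for NLP under quadratic growth and the Mangasarian--Fromovitz condition. Gebken and Ulbrich \cite{GU} obtain rates of the same kind for higher-order cutting-plane models. For uniformly convex objectives, tensor methods have order $r/(p-1)$ \cite{DN,WLHC}, which is smaller than $\kappa$ when $p>2$. Fast convergence to nonisolated solutions is known under weak sharpness and a regularity condition \cite{BF}, and under error bounds for smooth and additively regularized problems \cite{YZS,LW}.

We reach the order $\kappa$ by \emph{deflation}, that is, by differentiating degenerate equations until they can be solved for a variable. This idea comes from the study of singular systems of equations; see Lecerf \cite{Le}, Leykin, Verschelde and Zhao \cite{LVZ}, and, for nonisolated solutions, Hauenstein and Wampler \cite{HW}. Following Facchinei, Fischer and Kanzow \cite{FFK}, we decide which quantities vanish by comparing them with the square root of a residual. Such decisions can be wrong, and uniformity rests on showing that they matter only near boundedly many \emph{critical scales}, each of which the safeguard crosses in boundedly many iterations. This count is similar in spirit to the count of crossover events by Vavasis and Ye \cite{VY} in linear programming.

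The paper is organized as follows. Section \ref{sec:notation} fixes notation. Section \ref{sec:class} defines the problem class and relates it to the usual hypotheses. Section \ref{sec:geometry} describes the geometry of $h$. Section \ref{sec:steps} introduces the two steps of the method, and Section \ref{sec:scales} analyzes the deflation step away from the critical scales. Section \ref{sec:main} proves \eqref{eq:intro} and its optimality.

\section{Notation}\label{sec:notation}
Unless stated otherwise, our terminology is that of \cite{RW}.

\subsection{Preliminaries}
Vectors carry the Euclidean norm, derivatives carry the induced operator norm, and $\bB$ is the closed unit ball. A mapping is $\mathcal C^{r,1}$ if its $r$th derivative exists and is Lipschitz. The Taylor polynomial of degree $r$ of a mapping $F$ at $a$ is written $[F]_a$. For $I\subset\{1,\dots,n\}$, the vector $z_I$ consists of the coordinates of $z$ indexed by $I$. If $Q$ is a polynomial in $z_I$ and an index $j\in I$ has been singled out, then $Q(\varphi,\cdot)$ is the result of substituting for $z_j$ a polynomial $\varphi$ in the remaining variables. We use multi-index notation, with $1_j$ the $j$th unit multi-index. Throughout, $\chi$ is a fixed $\mathcal C^\infty$ function on $\R$ that equals $1$ on $[-\frac12,\frac12]$ and has support in $(-1,1)$.

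\subsection{Variational analysis}
The normal cone to a convex set $K$ at $u$ is $N(u\,|\,K)$. The set of multipliers at $x\in\dom f$ is $M(x):=\partial h(c(x))\cap\Null(\nabla c(x)^\top)$. The \emph{basic constraint qualification} at $x$ is
\begin{equation}\tag{BCQ}\label{BCQ}
\Null(\nabla c(x)^\top)\cap N(c(x)\,|\dom h)=\{0\}.
\end{equation}
The second subderivative of $h$ at $u$ for $y$ is
\[
\mathrm d^2h(u|y)(w):=\liminf_{s\searrow0,\ w'\to w}\frac{h(u+sw')-h(u)-s\ip{y}{w'}}{\frac12s^2}.
\]

\subsection{Semialgebraic geometry}
We use the Tarski--Seidenberg principle and three standard facts.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Given a real semialgebraic function on a closed set and an integer $l$, the set has a finite partition into semialgebraic $\mathcal C^l$ submanifolds, called \emph{strata}, such that the function is $\mathcal C^l$ on each stratum $\cM$ and $\cl\cM\setminus\cM$ is a union of strata of lower dimension \cite[4.8]{DM}.
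\item\label{S2} A positive semialgebraic function of $\beta\in(0,\frac12]$ exceeds a fixed power of $\beta$ for all small $\beta$ \cite[Section 2.6]{BCR}.
\item\label{S3} A continuous semialgebraic function on a compact set is H\"older continuous. This is a case of the \L ojasiewicz inequality \cite[Section 2.6]{BCR}.
\end{enumerate}

\section{Convex-composite growth conditions}\label{sec:class}
Given $\bx\in\dom f$, set
\[
\bc:=c(\bx),\qquad \bar f:=f(\bx),\qquad S:=\{x\mid f(x)\le\bar f\},\qquad \delta(x):=\dist(x,S).
\]
The \emph{data} of our problem class are the function $h$, integers $n,r\ge1$, an exponent $p\in[1,r+1)$, and positive numbers $\gamma,\rho,L,R$. A constant is \emph{uniform} if it depends only on the data.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}[label=(\alph*)]
\item The function $h$ is proper, convex and semialgebraic, $\dom h$ is closed, and $h$ is continuous relative to $\dom h$.
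\item The mapping $c$ is continuous on $\R^n$ and $\mathcal C^{r,1}$ on $\bx+R\bB$. On this ball its derivatives of orders $0,\dots,r$, and the Lipschitz constant of the last one, are bounded by $L$.
\item For all $x\in\bx+R\bB$ and $u\in\bc+R\bB$,
\begin{equation}\tag{G}\label{G}
h(u)+\rho\norm{u-c(x)}\ge\bar f+\gamma\,\delta(x)^p .
\end{equation}
\end{enumerate}
\end{assumption}

Every PLQ convex function satisfies (a) \cite[Proposition 10.21]{RW}. The set $S$ is closed, and by \eqref{G} its points near $\bx$ are local minimizers with value $\bar f$. We associate with the data the numbers
\begin{equation}\label{eq:exponents}
q:=\lfloor p\rfloor,\qquad \kappa:=r+2-q,\qquad \sigma:=\frac{q+1}{p},\qquad \omega:=\frac{1+\sigma}{2}.
\end{equation}
They satisfy $1\le q\le r$, $\ 1<\omega<\sigma\le2\le\kappa$, $\ \omega\le\frac32$, and $\sigma\le(r+1)/p$.

If $h$ is Lipschitz with constant $\rho$, then \eqref{G} follows from the growth inequality
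\begin{equation}\label{eq:growth}
f(x)\ge\bar f+\gamma\,\delta(x)^p
\end{equation}
on $\bx+R\bB$. The next lemma, proved in the appendix, covers infinite-valued $h$.

\begin{lemma}\label{lem:class}
Let $h$ satisfy Assumption \ref{ass}(a), and let $c$ be continuous on $\R^n$ and $\mathcal C^{r,1}$ near $\bx\in\dom f$. Then Assumption \ref{ass} holds for some $\gamma,\rho,L,R$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item \eqref{BCQ} holds at $\bx$, and \eqref{eq:growth} holds near $\bx$ for some $\gamma>0$;
\item $p=2\le r$, and some $\by\in M(\bx)$ satisfies, with $H:=\sum_i\by_i\nabla^2c_i(\bx)$, the second-order sufficient condition
\[
\ip{d}{Hd}+\mathrm d^2h(\bc|\by)(\nabla c(\bx)d)>0\quad\text{for all }d\ne0 .
\]
\end{enumerate}
\end{lemma}

The hypotheses of \cite[Theorem 7.3]{BE} imply \eqref{BCQ} and quadratic growth, so they fall under (i) with $r=p=2$. Case (ii) is the second-order hypothesis of \cite{HS}. The class also contains much less regular problems.

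\begin{example}
Let $h=|\cdot|$ and $c(x)=x_1^2-x_2^2-g(x_3)$, where $g$ is any $\mathcal C^{2,1}$ function with $g(0)=0$, and let $\bx=0$. At every $x$, one of $x_2^2+g(x_3)$ and $x_1^2-g(x_3)$ is nonnegative. Since $|s^2-b|\ge(|s|-\sqrt b)^2$ for $b\ge0$, inequality \eqref{eq:growth} holds with $p=2$ and $\gamma=1$, whatever $g$ is. For $g(s)=s^7\sin(1/s)$, stationary points of $f$ that lie outside $S$ accumulate at $\bx$.
\end{example}

Newton's method has no uniform superlinear rate, even on the nondegenerate members of the class.

\begin{example}\label{ex:newton}
Let $h=|\cdot|$, $c(x)=x^2-a^2$ and $\bx=a\in(0,1]$. Again \eqref{eq:growth} holds with $p=2$ and $\gamma=1$. If $x^k>a$ and $y^k\in[0,1]$, then \eqref{Pk} is convex, and its unique primal-dual solution is
\[
x^{k+1}=\frac12\Big(x^k+\frac{a^2}{x^k}\Big),\qquad y^{k+1}=\frac{y^k}{2}\Big(1-\frac{a^2}{(x^k)^2}\Big).
\]
Thus $x^k\ge2^{-k}x^0$, and an error of at most $a$ requires $k\ge\log_2(x^0/(2a))$.
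\end{example}

\section{Geometry of the outer function and its domain}\label{sec:geometry}
Fix a stratification of $\dom h$ as in \ref{S1} with $l=r+2$, and list the strata in order of nondecreasing dimension. For a stratum $\cM$, let $U_\cM$ be the set of points near which the nearest-point projection $\pi_\cM$ onto $\cM$ is single-valued and $\mathcal C^{r+1}$. This set is open and semialgebraic, and it contains $\cM$ by the tubular neighborhood theorem. Define
\[
\theta_\cM:U_\cM\to\R\times\R^m,\qquad \theta_\cM(u):=\big(h(\pi_\cM(u)),\ u-\pi_\cM(u)\big).
\]
Its components are numbered $0,\dots,m$. Component $0$ is the objective on $\cM$, and the others are equations for $\cM$.

\begin{remark}
For PLQ $h$, one may take as strata the relatively open cells cut out of $\dom h$ by the hyperplanes that define its pieces. Near such a cell, $\pi_\cM$ is affine and $h\circ\pi_\cM$ is quadratic.
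\end{remark}

The mapping $\theta_\cM$ may degenerate near the boundary of $\cM$, but only at a polynomial rate.

\begin{lemma}\label{lem:strata}
There is a uniform constant $C$ with the following property. Let $\cM$ be a stratum, $\beta\in(0,\frac12]$, and $v\in\cM$ with $\norm v\le L+1$ and $\dist(v,\cl\cM\setminus\cM)\ge\beta$. Then $v+\beta^C\bB\subset U_\cM$, and on this ball the derivatives of $\theta_\cM$ of orders $0,\dots,r+1$ are bounded by $\beta^{-C}$.
\end{lemma}
\begin{proof}
The points $v$ in question form a compact subset $K_\beta$ of $\cM$. Let $s(\beta)$ be the supremum of those $s\in(0,1]$ for which $K_\beta+s\bB\subset U_\cM$ and the derivatives are bounded by $1/s$ on $K_\beta+s\bB$. The function $s(\cdot)$ is positive by compactness, and it is nondecreasing and semialgebraic. By \ref{S2} and monotonicity, $s(\beta)>\beta^C$ on $(0,\frac12]$ for some $C$. There are finitely many strata.
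\end{proof}

\section{The model step and the elimination step}\label{sec:steps}
From now through Section \ref{sub:upper}, Assumption \ref{ass} is in force. An \emph{evaluation} at $x$ returns the derivatives of $c$ of orders $0,\dots,r$ at $x$. Both steps below are computed from one and the same evaluation.

\subsection{The model step}
Let $\cT(x)$ be the $z$-component of a global solution of
\begin{equation}\label{eq:model}
\begin{aligned}
&\min_{z,u}\ h(u)+\rho\norm{u-[c]_x(z)}+2\rho L\norm{z-x}^{r+1}\\
&\text{subject to }\ \norm{z-x}\le R/2,\quad\norm{u-c(x)}\le R/2,
\end{aligned}
\end{equation}
and define the residual $t(x):=\norm{\cT(x)-x}$. Any selection of a solution will do.

\begin{lemma}\label{lem:model}
There is a uniform $R_0>0$, with $\max\{R_0,LR_0\}\le R/2$, such that for every $x\in\bx+R_0\bB$ the point $\cT(x)$ exists and
\[
\tfrac12\delta(x)\le t(x)\le2\delta(x),\qquad \delta(\cT(x))\le\tfrac12t(x)^\omega .
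\]
\end{lemma}
\begin{proof}
The bound on $R_0$ ensures that \eqref{G} applies to every feasible pair $(z,u)$, and that $\norm{c(z)-[c]_x(z)}\le L\norm{z-x}^{r+1}$. Let $x'$ be a point of $S$ nearest to $x$. The pair $(x',c(x'))$ is feasible, with objective value at most $\bar f+3\rho L\delta(x)^{r+1}$. A solution exists by compactness and lower semicontinuity, and \eqref{G} gives
\[
\gamma\,\delta(\cT(x))^p+\rho L\,t(x)^{r+1}\le3\rho L\,\delta(x)^{r+1}.
\]
Hence $t(x)\le2\delta(x)$. Since $\omega<(r+1)/p$, we also get $\delta(\cT(x))\le\frac12(\delta(x)/2)^\omega\le\delta(x)/2$ if $R_0$ is small. Then $t(x)\ge\delta(x)-\delta(\cT(x))\ge\delta(x)/2$, and the last assertion follows.
\end{proof}

\subsection{The elimination step}
Let $I\subset\{1,\dots,n\}$, and let $P=(P_0,\dots,P_m)$ be a polynomial mapping in $z_I$. A pair $(i,\alpha)$, with $0\le i\le m$ and $\alpha$ a multi-index supported in $I$, is \emph{admissible} if
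\[
1\le|\alpha|\le q\qquad\text{and}\qquad(i,|\alpha|)\ne(0,1).
\]
Its \emph{order} is $|\alpha|$. Admissible pairs are listed by increasing order, with ties broken lexicographically.

\begin{definition}[Elimination of a variable]\label{def:elim}
Let $a\in\R^I$, and let $(i,\alpha)$ be admissible with $\lambda:=\partial^\alpha P_i(a)\ne0$. Let $j$ be the least index with $\alpha_j>0$, and put $I':=I\setminus\{j\}$, $a':=a_{I'}$ and $g:=\partial^{\alpha-1_j}P_i$. Define polynomials in $z_{I'}$ by
\begin{equation}\label{eq:chord}
\varphi_0:=a_j,\qquad\varphi_{s+1}:=\big[\varphi_s-\lambda^{-1}g(\varphi_s,\cdot)\big]_{a'},\qquad\varphi:=\varphi_r .
\end{equation}
Given also a polynomial mapping $\Phi:\R^I\to\R^n$, \emph{elimination at $(i,\alpha)$ with center $a$} replaces the triple $(I,P,\Phi)$ by $\big(I',\,[P(\varphi,\cdot)]_{a'},\,\Phi(\varphi,\cdot)\big)$.
\end{definition}

Thus \eqref{eq:chord} approximately solves the equation $g=0$ for $z_j$, and $\Phi$ records the substitutions.

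\begin{algo}[The point $\cE(x,\tau)$, for a threshold $\tau>0$]\label{alg:elim}\hfill
\begin{enumerate}
\item Let $\cM$ be the first stratum with $\dist(c(x),\cM)\le\tau$. If there is none, or if $c(x)\notin U_\cM$, then $\cE(x,\tau)$ is undefined.
\item Set $I:=\{1,\dots,n\}$, $P:=[\theta_\cM\circ c]_x$ and $\Phi:=\mathrm{id}$.
\item Call an admissible pair a \emph{pivot} if $|\partial^\alpha P_i(x_I)|>\tau$. While a pivot exists, eliminate at the first one with center $x_I$.
\item Return $\cE(x,\tau):=\Phi(x_I)$.
\end{enumerate}
\end{algo}

There are at most $n$ eliminations, and the coordinates in the final set $I$ are left unchanged. When $r=q=2$, pivots of order one solve the independent active constraints. Pivots of order two solve linearized stationarity equations, either of the reduced objective, as in Newton's method, or of a dependent constraint.

\section{Critical scales}\label{sec:scales}
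Fix $x^*\in S\cap(\bx+R_0\bB)$. We compare Algorithm \ref{alg:elim} with eliminations centered at $x^*$.

\begin{definition}[Reference runs and critical scales]\label{def:scales}
A \emph{reference run} starts from a stratum $\cM$ with $c(x^*)\in U_\cM$ and the triple
\[
I=\{1,\dots,n\},\qquad P^*=[\theta_\cM\circ c]_{x^*}-\theta_\cM(c(x^*)),\qquad\Phi^*=\mathrm{id}.
\]
It performs any number of eliminations with center $x_I^*$, at arbitrary admissible pairs with nonzero derivative, using $g-g(x_I^*)$ in place of $g$. The set $\cD$ of \emph{critical scales} consists of $\frac12$ and the nonzero numbers among
\begin{enumerate}[label=(\roman*)]
\item the distances $\dist(c(x^*),\cM)$, for all strata $\cM$;
\item the values $|\partial^\alpha P_i^*(x_I^*)|$, for all admissible pairs at all stages of all reference runs.
\end{enumerate}
\end{definition}

We have no control over the sizes of the critical scales. Their number, however, is at most a uniform constant $N$, because a reference run is determined by a stratum and at most $n$ admissible pairs. The main result of this section says that elimination is accurate whenever the residual lies in a wide gap of $\cD$.

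\begin{proposition}\label{prop:elim}
There are uniform constants $C,A_0\ge1$ with the following property. Suppose that $A\ge A_0$, $\eta\in(0,\frac12]$, $t>0$ and $e:=\norm{x-x^*}$ satisfy
\begin{equation}\label{eq:gap}
t\le\eta^A,\qquad\cD\cap[t^A,\eta)=\emptyset,\qquad t/2\le e\le2t^{2/3}.
\end{equation}
Then $\tx:=\cE(x,\sqrt t)$ is defined. The stratum selected is the first one with $\dist(c(x^*),\cM)<\eta$. For given $c$ and $x^*$, the final index set $I$ depends only on $\eta$. Moreover,
\begin{equation}\label{eq:elim}
\norm{\tx-x^*}\le\eta^{-C}\big(e^\kappa+\norm{(x-x^*)_I}\big),\qquad\delta(\tx)\le\eta^{-C}e^\sigma .
\end{equation}
\end{proposition}

\begin{proof}
Translate so that $x^*=0$, and put $\tau:=\sqrt t$. Below, $C$ denotes uniform constants that do not depend on $A$, and $a\lesssim b$ means $a\le\eta^{-C}b$. Since $\eta\le\frac12$, this notation absorbs uniform factors. Since $t\le\eta^A$, a quantity $\eta^{-C}t^s$ with uniform $s>0$ is as small as we wish once $A_0$ is large. We use this finitely many times, and choose $A_0$ last.

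By \eqref{eq:gap}, each number in $\cD\cup\{0\}$ is either \emph{small}, meaning less than $t^A$, or \emph{large}, meaning at least $\eta$. We may assume that $t^A\le\min\{\tau/2,e^{2r+2}\}$, $\eta\ge2\tau$, and $\eta^{-C}e\le\tau/2$. Consequently,
\begin{equation}\label{eq:test}
\text{if }d\in\cD\cup\{0\}\text{ and }|d'-d|\lesssim e,\text{ then }d'>\tau\text{ exactly when }d\text{ is large,}
\end{equation}
and in that case $d'\ge\eta/2$.

\medskip
\emph{Step 1: the stratum.}
We have $\norm{c(x)-c(0)}\le Le$ and $c(0)\in\dom h$. By \eqref{eq:test}, the algorithm selects the first stratum $\cM$ whose distance from $c(0)$ is small. All strata of lower dimension are at distance at least $\eta$ from $c(0)$. Hence a point $v$ of $\cl\cM$ nearest to $c(0)$ lies in $\cM$, and it satisfies $\dist(v,\cl\cM\setminus\cM)\ge\eta/2$. Apply Lemma \ref{lem:strata} with $\beta=\eta/2$. It shows that
\[
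F=(F_0,\hat F):=\theta_\cM\circ c-(\bar f,0)
\]
is defined on a ball $\eta^C\bB$ containing $x$, and has $\mathcal C^{r,1}$ norm $\lesssim1$ there. In particular, $\tx$ is defined. The constant term of $P_0$ plays no role in Algorithm \ref{alg:elim}, so we may suppose that it starts from $P=[F]_x$. After increasing $C$, we can apply \eqref{G} with $u=\pi_\cM(c(z))$ to get
\begin{equation}\label{eq:GF}
\gamma\,\delta(z)^p\le F_0(z)+\rho\norm{\hat F(z)}\qquad\text{for }z\in\eta^C\bB .
\end{equation}
Finally, $F(0)=(h(v)-h(c(0)),\,c(0)-v)$ and $\norm{c(0)-v}<t^A$. By \ref{S3}, applied on $\dom h\cap(L+1)\bB$, and a large choice of $A_0$,
\begin{equation}\label{eq:F0}
\norm{F(0)}\le e^{2r+2}.
\end{equation}

\medskip
\emph{Step 2: orders of polynomials.}
All polynomials below have uniformly bounded degree. For an integer $l\ge0$, write $Q=O_l$ if, for every $\alpha$, the coefficient of $z^\alpha$ in $Q$ has absolute value $\lesssim e^{\max\{l-|\alpha|,0\}}$. For mappings this is meant componentwise. The following rules hold.
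\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $O_lO_{l'}=O_{l+l'}$, and $\partial_jO_l=O_{l-1}$ for $l\ge1$.
\item\label{R2} Substituting $O_1$ polynomials for the variables of an $O_l$ polynomial gives an $O_l$ polynomial. In particular, its value at a point of norm at most $e$ is $\lesssim e^l$ in absolute value.
\item\label{R3} If $Q=O_0$ and $\norm a\le e$, then $Q-Q(a)=O_1$ and $Q-[Q]_a=O_{r+1}$.
\item\label{R4} If $\varphi,\psi=O_1$ and $\partial_jQ=\lambda+O_l$ for a scalar $\lambda$, then $Q(\varphi,\cdot)-Q(\psi,\cdot)=(\varphi-\psi)(\lambda+O_l)$.
\end{enumerate}
Rule \ref{R1} is checked on monomials, and it implies \ref{R2}. For \ref{R3}, expand $Q$ in powers of $z-a=O_1$. For \ref{R4}, integrate $\partial_jQ(\psi+s(\varphi-\psi),\cdot)$ over $s\in[0,1]$ and use \ref{R2}.

\medskip
\emph{Step 3: comparison with a reference run.}
We claim that there is a reference run on $\cM$ that eliminates at the same pairs as Algorithm \ref{alg:elim}, and that at every stage
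\begin{gather}
P^*=O_0,\qquad\Phi^*=O_0,\qquad P^*(0)=0,\qquad\Phi^*(0)=0,\label{eq:inv1}\\
\norm{F(\Phi^*(z))-F(0)-P^*(z)}\lesssim\norm z^{r+1}\qquad\text{for }z\in\R^I,\ \norm z\le\eta^C,\label{eq:inv2}\\
P=P^*+O_{r+1},\qquad\Phi=\Phi^*+O_\kappa .\label{eq:inv3}
\end{gather}
At the start, these relations follow from Taylor's theorem. Indeed, for $|\alpha|\le r$ it gives $\norm{\partial^\alpha[F]_x(0)-\partial^\alpha F(0)}\lesssim e^{r+1-|\alpha|}$, and $F(0)=O_{r+1}$ by \eqref{eq:F0}.

Suppose they hold at some stage. For every admissible pair, \ref{R1}--\ref{R3} give
\[
|\partial^\alpha P_i(x_I)-\partial^\alpha P_i^*(0)|\lesssim e.
\]
By \eqref{eq:test}, the pivots are exactly the admissible pairs with $|\partial^\alpha P_i^*(0)|\ge\eta$. Once the claim is proved, this shows that the sequence of eliminations, and hence the final set $I$, is determined by $\eta$.

We next show that, for $1\le\nu\le q+1$,
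\begin{equation}\label{eq:flat}
\text{if no pivot has order less than }\nu,\text{ then }\norm{\partial^\alpha P^*(0)}\lesssim e^{r+1}\text{ for all }|\alpha|<\nu .
\end{equation}
In particular $P^*=O_\nu$ in this case. Since $P^*(0)=0$ and the admissible derivatives of order less than $\nu$ are small, we need only bound $\nabla P_0^*(0)$ when $\nu\ge2$. For $\norm z=e^{r+1}$, relations \eqref{eq:GF}--\eqref{eq:inv2} give
\[
0\le F_0(\Phi^*(z))+\rho\norm{\hat F(\Phi^*(z))}\le\ip{\nabla P_0^*(0)}{z}+\eta^{-C}e^{2r+2}.
\]
Taking $z$ opposite to the gradient proves \eqref{eq:flat}.

Now let $(i,\alpha)$ be the first pivot and $\nu:=|\alpha|\le q$, so that \eqref{eq:flat} applies. Let $\lambda,g,\varphi_s,\varphi$ be as in Definition \ref{def:elim}. Let $\lambda^*,g^*,\varphi^*$ be their counterparts in the reference run, where
\[
g^*=\partial^{\alpha-1_j}P_i^*-\partial^{\alpha-1_j}P_i^*(0).
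\]
Then $|\lambda|,|\lambda^*|\ge\eta/2$. By \eqref{eq:inv3} and \eqref{eq:flat},
\begin{equation}\label{eq:g}
g=g^*+O_{r+2-\nu},\qquad\text{and so }\ g,g^*=O_1 .
\end{equation}
By \ref{R3}, $\partial_jg=\lambda+O_1$. We have $\varphi_0=x_j=O_1$ and $g(\varphi_0,\cdot)=O_1$. If $\varphi_s=O_1$, then
\[
\varphi_{s+1}=\varphi_s-\lambda^{-1}g(\varphi_s,\cdot)+O_{r+1}=O_1,
\]
and \ref{R4} yields $g(\varphi_{s+1},\cdot)=g(\varphi_s,\cdot)\,O_1+O_{r+1}$. After $r$ steps we obtain $\varphi=O_1$ and $g(\varphi,\cdot)=O_{r+1}$. The same argument gives $\varphi^*=O_1$ and $g^*(\varphi^*,\cdot)=O_{r+1}$.

Since $g^*(0)=0$, we also have $\varphi^*(0)=0$. Hence \eqref{eq:inv1} persists. So does \eqref{eq:inv2}, because for $\norm z\le1$ we have $|\varphi^*(z)|\lesssim\norm z$, and truncating $P^*(\varphi^*,\cdot)$ at $0$ changes its value at $z$ by $\lesssim\norm z^{r+1}$.

Put $D:=\varphi-\varphi^*=O_1$. By \ref{R4} and \eqref{eq:g},
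\[
D\,(\lambda^*+O_1)=g^*(\varphi,\cdot)-g^*(\varphi^*,\cdot)=(g^*-g)(\varphi,\cdot)+O_{r+1}=O_{r+2-\nu}.
\]
Thus $D=D\,O_1+O_{r+2-\nu}$. Applying this identity at most $r$ times gives $D=O_{r+2-\nu}$. The $\nu-1$ orders lost here are recovered on substitution, because $\partial_jP^*=O_{\nu-1}$:
\begin{align*}
P(\varphi,\cdot)-P^*(\varphi^*,\cdot)&=(P-P^*)(\varphi,\cdot)+D\,O_{\nu-1}=O_{r+1},\\
\Phi(\varphi,\cdot)-\Phi^*(\varphi^*,\cdot)&=(\Phi-\Phi^*)(\varphi,\cdot)+D\,O_0=O_\kappa .
\end{align*}
The last equality uses $r+2-\nu\ge\kappa$. By \ref{R3}, the two truncations contribute only $O_{r+1}$. So \eqref{eq:inv3} persists, and the claim is proved.

\medskip
\emph{Step 4: the output.}
At the final stage, put $w:=\Phi^*(x_I)$. By \eqref{eq:inv1} and \eqref{eq:inv3}, $\norm w\lesssim\norm{x_I}$ and $\norm{\tx-w}\lesssim e^\kappa$. This gives the first inequality in \eqref{eq:elim}. No pivot remains, so $P^*=O_{q+1}$ by \eqref{eq:flat}. Then \eqref{eq:F0} and \eqref{eq:inv2} give $\norm{F(w)}\lesssim e^{q+1}$, and \eqref{eq:GF} gives $\delta(w)\lesssim e^\sigma$. Since $\kappa\ge\sigma$, the second inequality follows.
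\end{proof}

\section{Uniform convergence and its optimality}\label{sec:main}
\subsection{The method}\label{sub:upper}
We try the elimination step first and fall back on the model step.

\begin{algo}\label{alg:main}
Given $x^0$, do the following for $k=0,1,\dots$
\begin{enumerate}
\item Set $t_k:=t(x^k)$. If $t_k=0$, stop.
\item Compute $\tx:=\cE(x^k,\sqrt{t_k})$.
\item If $\tx$ is defined, $\norm{\tx-x^k}\le t_k^{1/\omega}$, and $t(\tx)\le t_k^\omega$, set $x^{k+1}:=\tx$. Otherwise call iteration $k$ \emph{rejected} and set $x^{k+1}:=\cT(x^k)$.
\end{enumerate}
\end{algo}

The tests in step 3 are made in the order listed. The evaluation at an accepted point $\tx$ is reused, so an accepted iteration costs one new evaluation and a rejected one costs at most two. If the algorithm stops, we continue the sequence as a constant.

\begin{lemma}\label{lem:apriori}
There is a uniform $R_1>0$ such that, for every $x^0\in\bx+R_1\bB$, Algorithm \ref{alg:main} is well defined and its iterates converge to some $x^*\in S\cap(\bx+R_0\bB)$. With $e_k:=\norm{x^k-x^*}$, we have $t_0\le2^{-6}$ and
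\begin{equation}\label{eq:apriori}
t_{k+1}\le t_k^\omega,\qquad t_k/2\le e_k\le2t_k^{1/\omega}\le2t_k^{2/3}.
\end{equation}
If iteration $k$ is rejected, then $e_k\le3t_k$.
\end{lemma}
\begin{proof}
Choose $R_1$ so that $2R_1\le2^{-6}$, $(2R_1)^{1-1/\omega}\le\frac12$ and $R_1+2(2R_1)^{1/\omega}\le R_0$. Then $t_0\le2R_1$. While the iterates remain in $\bx+R_0\bB$, Lemma \ref{lem:model} and the acceptance tests give
\[
\norm{x^{k+1}-x^k}\le t_k^{1/\omega},\qquad t_{k+1}^{1/\omega}\le t_k\le\tfrac12t_k^{1/\omega}.
\]
By induction, all iterates, and all trial points that pass the length test, lie within $2t_0^{1/\omega}$ of $x^0$ and hence in $\bx+R_0\bB$. Summing the step lengths proves convergence and the upper bound on $e_k$. The limit lies in $S$ because $\delta(x^k)\le2t_k\to0$. Therefore $t_k\le2\delta(x^k)\le2e_k$. At a rejected iteration, $e_k\le t_k+e_{k+1}\le t_k+2t_{k+1}^{1/\omega}\le3t_k$.
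\end{proof}

We can now prove the main theorem by applying Section \ref{sec:scales} at the limit $x^*$. The algorithm needs no knowledge of this point or of its critical scales.

\begin{theorem}[Uniform convergence of order $\kappa$]\label{thm:main}
There are constants $R_1>0$ and $k_0$, depending only on $h,n,r,p,\gamma,\rho,L,R$, with the following property. For every $c$ and $\bx$ satisfying Assumption \ref{ass} and every $x^0\in\bx+R_1\bB$, Algorithm \ref{alg:main} converges to a local minimizer $x^*\in S$. Moreover, with $\kappa=r+2-\lfloor p\rfloor$:
\begin{enumerate}[label=(\alph*)]
\item $\norm{x^k-x^*}\le2^{-\kappa^{k-k_0}}$ for all $k\ge0$;
\item at most $k_0$ iterations are rejected, so $x^k$ is computed with at most $k+k_0+1$ evaluations;
\item unless the algorithm stops at $x^*$, the selected stratum contains $c(x^*)$ for all large $k$, and
\[
\limsup_{k\to\infty}\frac{\norm{x^{k+1}-x^*}}{\norm{x^k-x^*}^\kappa}<\infty .
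\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $R_1$ and $x^*$ from Lemma \ref{lem:apriori}, and $C,A_0$ from Proposition \ref{prop:elim}. Let $\cD$ be the set of critical scales at $x^*$, so that $|\cD|\le N$. Put $s:=\min\{\frac16,1-\frac1\omega\}$, and note that $s\le\omega-1=\sigma-\omega$. Fix a uniform $A\ge A_0$ such that
\begin{equation}\label{eq:A}
18\,\eta^{-C}t^s\le1\qquad\text{whenever }0<\eta\le\tfrac12\text{ and }0<t\le\eta^A .
\end{equation}
For each $k$ with $t_k>0$, define
\[
\ell_k:=\log_2(1/t_k),\qquad\eta_k:=\min\{d\in\cD\mid d\ge t_k^A\}\le\tfrac12 .
\]
Call $k$ \emph{separated} if $t_k\le\eta_k^A$. By \eqref{eq:apriori}, Proposition \ref{prop:elim} applies at every separated index, with $(x,t,\eta)=(x^k,t_k,\eta_k)$.

\medskip
\emph{Few indices are not separated.}
If $k$ is not separated, then $\ell_k\in[b/A,\,Ab]$, where $b=\log_2(1/\eta_k)$. There are at most $N$ possible values of $b$, and $\ell_{k+1}\ge\omega\ell_k$. Hence the number of such indices is at most
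\[
N_1:=N\Big(1+\frac{2\log A}{\log\omega}\Big).
\]

\emph{Separated iterations are accepted.}
Suppose that a separated iteration $k$ is rejected. Then $e_k\le3t_k$. The trial point $\tx$ is defined, and \eqref{eq:elim}, \eqref{eq:A} and Lemma \ref{lem:model} give
\[
\norm{\tx-x^k}\le9\eta_k^{-C}t_k\le t_k^{1/\omega},\qquad t(\tx)\le2\delta(\tx)\le18\eta_k^{-C}t_k^\sigma\le t_k^\omega .
\]
So $\tx$ passes both tests, a contradiction. This proves (b) for any $k_0\ge N_1$.

\medskip
\emph{The rate within a block.}
A \emph{block} is the set of all separated indices that share a value $\eta_k=\eta$. There are at most $N$ blocks. Each consists of consecutive indices, because $t_k$ and $\eta_k$ are nonincreasing. Call $k$ \emph{regular} if $k$, $k+1$ and $k+2$ lie in one block. At most $N_2:=N_1+2N$ indices are not regular.

Let $k$ be regular. The three iterations $k,k+1,k+2$ are accepted, and they have the same final index set $I$. None of them changes the coordinates in $I$, so $x_I^k=x_I^{k+3}$. By \eqref{eq:apriori},
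\[
\norm{(x^k-x^*)_I}\le e_{k+3}\le2t_{k+2}\le2t_{k+1}^\omega\le4t_k^{\omega-1}e_{k+1}.
\]
Insert this into \eqref{eq:elim}. Since $4\eta^{-C}t_k^{\omega-1}\le\frac12$ by \eqref{eq:A}, we obtain
\begin{equation}\label{eq:Q}
e_{k+1}\le\mu\,e_k^\kappa,\qquad\mu:=2\eta^{-C}.
\end{equation}
As $\kappa\ge2$, it follows that $\mu e_{k+1}\le(\mu e_k)^\kappa$. If $a$ is the first index of the block, then $\mu e_a\le4\eta^{-C}t_a^{2/3}\le t_a^{1/2}$, again by \eqref{eq:A}. Also $t_k\le2e_k\le\mu e_k$. Therefore
\begin{equation}\label{eq:block}
\ell_k\ge\tfrac12\kappa^{k-a}\ell_a\qquad\text{whenever }a,\dots,k-1\text{ are regular indices of the block.}
\end{equation}
This estimate no longer involves $\eta$.

\medskip
\emph{Conclusion.}
Use \eqref{eq:block} on the regular indices of each block, and $\ell_{k+1}\ge\ell_k$ at the other indices. This gives $\ell_k\ge2^{-N}\kappa^{k-N_2}\ell_0$. Since $t_k\le2^{-6}$, we have $e_k\le2t_k^{2/3}\le t_k^{1/2}$ and $\ell_0\ge6$. Hence
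\[
\log_2(1/e_k)\ge\ell_k/2\ge\kappa^{k-N_2-N}
\]
whenever $t_k>0$. If $t_k=0$, then $e_k=0$. This proves (a) with $k_0:=\lceil N+N_2\rceil$.

If the algorithm does not stop, then $\eta_k=\min\cD$ and $k$ is regular for all large $k$. So \eqref{eq:Q} gives the rate in (c). For these $k$ the selected stratum is the first whose closure contains $c(x^*)$. By \ref{S1} and the ordering of the strata, it contains $c(x^*)$.
\end{proof}

For second derivatives and quadratic growth, Lemma \ref{lem:class} gives the following counterpart of \cite[Theorem 7.3]{BE}.

\begin{corollary}\label{cor:plq}
Let $h$ be PLQ convex and let $c$ be locally $\mathcal C^{2,1}$. Suppose that \eqref{BCQ} holds at $\bx$ and that \eqref{eq:growth} holds near $\bx$ for some $p\in[2,3)$. Then Algorithm \ref{alg:main} with $r=2$ converges Q-quadratically to a local minimizer from every starting point near $\bx$. It attains accuracy $\epsilon\in(0,\frac12)$ within $\log_2\log_2(1/\epsilon)+O(1)$ evaluations. The radius of convergence and the additive constant depend on $c$ only through $n,p,\gamma,\rho,L,R$.
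\end{corollary}

\begin{remark}
For each fixed problem in Corollary \ref{cor:plq}, multipliers can be recovered at the same rate, provided $x^0$ is close enough to $\bx$ for \eqref{BCQ} to hold at $x^*$. Let $(u^k,y^k)$ minimize $\norm{u-c(x^k)}+\norm{\nabla c(x^k)^\top y}$ over $\gph\partial h$, a finite union of polyhedra. The minimum is $O(e_k)$ because $M(x^*)\ne\emptyset$, and the $y^k$ are bounded by \eqref{BCQ}. The mapping $(u,v)\mapsto\{y\in\partial h(u)\mid\nabla c(x^*)^\top y=v\}$ is polyhedral, hence outer Lipschitz \cite{Ro}. Thus $\dist(y^k,M(x^*))=O(e_k)$.
\end{remark}

\subsection{Optimality}
In this section a \emph{method} is any deterministic rule that chooses its next evaluation point $x^{k+1}$ from the derivatives of $c$ at $x^0,\dots,x^k$. It may know the data. A final output is treated as one more evaluation point.

We first show that the one-step estimate in Theorem \ref{thm:main}(c) cannot be made uniform, even under the hypotheses of \cite{BE}. This is why part (a) has to allow some slow iterations.

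\begin{example}
Let $h(u)=\max\{u_1,u_2\}$. For small $s>0$, put $a:=s^{3/2}$ and
\[
c^\pm(x):=\big((x-a)^2,\ (x+a)^2\pm a^2\chi(x/s)\big),\qquad x\in\R .
\]
The third derivatives are bounded independently of $s$, and the second derivatives are at least $1$. The minimizer of $h\circ c^\pm$ is $\mp a/4$, where the two components are equal and have nonzero slopes of opposite signs. These problems therefore satisfy the hypotheses of \cite[Theorem 7.3]{BE}, and they satisfy Assumption \ref{ass} with $r=p=2$ and common data. But $c^+$ and $c^-$ coincide near $x^0=s$. For any method, $x^1$ is thus at distance at least $s^{3/2}/4$ from the minimizer of one of the two problems, while the initial error is at most $2s$.
\end{example}

The last theorem shows that neither the order $\kappa$ nor the restriction $p<r+1$ can be improved. Its proof is a resisting-oracle argument in the style of \cite{NY}.

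\begin{theorem}\label{thm:lower}
Let $h=|\cdot|$, $n=1$, $r\ge1$ and $p\ge1$. Put $q:=\min\{\lfloor p\rfloor,r+1\}$ and $\kappa:=r+2-q$. There are $L>0$ and $\vartheta\in(0,1)$, depending only on $r$, with the following property. For every method started at $x^0=0$ and every $d_0\in(0,1]$, there exist $c$ and $\bx\in[-d_0,d_0]$ satisfying parts (b) and (c) of Assumption \ref{ass}, with $S=\{\bx\}$, $\gamma=2^{-q}$ and $\rho=R=1$, such that
\[
|x^k-\bx|\ge d_{k+1}\quad\text{for all }k,\qquad\text{where }d_{k+1}:=\vartheta d_k^\kappa .
\]
Hence accuracy $\epsilon$ requires at least $\log\log(1/\epsilon)/\log\kappa-O(1)$ evaluations if $p<r+1$. If $p\ge r+1$, it requires at least $\log(1/\epsilon)/\log(1/\vartheta)-O(1)$ evaluations.
\end{theorem}

\begin{proof}
Choose $\vartheta\le\frac16$ with $\vartheta\max|\chi'|\le\frac14$. We construct points $z_k$ and smooth functions $\psi_k$ such that $\psi_k(x)=x-z_k$ on $J_k:=[z_k-d_k,z_k+d_k]$. Start with $z_0=0$ and $\psi_0(x)=x$. Given the point $x^k$, choose $z_{k+1}=z_k\pm2d_{k+1}$ so that $|x^k-z_{k+1}|\ge2d_{k+1}$, and set
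\[
\psi_{k+1}(x):=\psi_k(x)-(z_{k+1}-z_k)\,\chi\big((x-z_k)/d_k\big).
\]
Since $3d_{k+1}\le d_k/2$, the interval $J_{k+1}$ lies in the middle half of $J_k$. So $\psi_{k+1}(x)=x-z_{k+1}$ on $J_{k+1}$. Give the method the derivatives of $\psi_{k+1}^q$ at $x^k$; this determines $x^{k+1}$.

The points $z_k$ converge to a point $\bx$ that lies in every $J_k$, and the $\psi_k$ converge uniformly to a function $\psi$ with $\psi(\bx)=0$. Let $c:=\psi^q$. We have $\psi=\psi_{k+1}$ outside $J_{k+1}$, and $\dist(x^k,J_{k+1})\ge d_{k+1}$. Hence the answers given are the derivatives of $c$, and $|x^k-\bx|\ge d_{k+1}$.

It remains to check smoothness and growth. Outside $J_k$ we have $\psi_{k+1}=\psi_k$. On $J_k$, with $\xi=(x-z_k)/d_k$,
\[
\psi_{k+1}(x)=d_k\big(\xi-b\chi(\xi)\big),\qquad|b|=2\vartheta d_k^{\kappa-1}.
\]
Thus $\psi_{k+1}'\ge\frac12$ on $J_k$. Since $q-r-1=1-\kappa$, we also have there
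\[
\frac{d^{r+1}}{dx^{r+1}}\,\psi_{k+1}^q=d_k^{1-\kappa}\Big(\frac{d^{r+1}}{d\xi^{r+1}}\,\xi^q+O(|b|)\Big).
\]
The first term in parentheses vanishes unless $\kappa=1$, so this expression is bounded by a constant depending only on $r$. By induction, both bounds hold on all of $\R$ for every $k$. Since $\psi_k^q(x)=x^q$ for $|x|\ge1$, the derivatives of lower order are uniformly bounded on $[-2,2]$. The Arzel\`a--Ascoli theorem now gives Assumption \ref{ass}(b). Finally, $|\psi(x)|\ge\frac12|x-\bx|$. So $S=\{\bx\}$ and, for $|x-\bx|\le1$,
\[
|u|+|u-c(x)|\ge|c(x)|\ge2^{-q}|x-\bx|^p .
\]
The evaluation counts follow from $d_k\ge(\vartheta d_0)^{\kappa^k}$ when $\kappa\ge2$, and from $d_k=\vartheta^kd_0$ when $\kappa=1$.
\end{proof}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:class}]
Only \eqref{G} needs proof. Both arguments are standard in the theory of exact penalization.

(i) We use Robinson's stability theorem in the following form \cite[Example 9.44]{RW}. If $\Gamma$ is $\mathcal C^1$, $K$ is closed and convex, $\Gamma(\bar w)\in K$, and $\Null(\nabla\Gamma(\bar w)^\top)\cap N(\Gamma(\bar w)\,|\,K)=\{0\}$, then there is $\mu$ such that $\dist(w,\Gamma^{-1}(K))\le\mu\dist(\Gamma(w),K)$ for all $w$ near $\bar w$.

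By \eqref{BCQ}, this applies to $\Gamma(x,\alpha)=(c(x),\alpha)$ and $K=\epi h$ at $(\bx,\bar f)$. Let $x$ be near $\bx$ and let $u\in\dom h$ be near $\bc$, so that $h(u)$ is near $\bar f$. Taking $w=(x,h(u))$, we find $x'$ with
\[
\norm{x'-x}\le\mu\norm{u-c(x)},\qquad h(u)+\mu\norm{u-c(x)}\ge f(x')\ge\bar f+\gamma\,\delta(x')^p .
\]
Since $\delta^p$ is Lipschitz near $\bx$, inequality \eqref{G} follows for large $\rho$ and small $R$.

(ii) Since $\delta(x)\le\norm{x-\bx}$, failure of \eqref{G} for all $\gamma,\rho,R$ would give $x_i\to\bx$ and $u_i\to\bc$ with
\begin{equation}\label{eq:fail}
h(u_i)+i\norm{u_i-c(x_i)}<\bar f+s_i^2/i,\qquad s_i:=\norm{x_i-\bx}.
\end{equation}
The subgradient inequality $h(u_i)\ge\bar f+\ip{\by}{u_i-\bc}$ shows that $s_i>0$ for large $i$. Pass to a subsequence along which $(x_i-\bx)/s_i\to d$, so that $\norm d=1$. Because $\nabla c(\bx)^\top\by=0$,
\[
\ip{\by}{u_i-\bc}=\ip{\by}{u_i-c(x_i)}+\tfrac12s_i^2\ip{d}{Hd}+o(s_i^2).
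\]
Together with \eqref{eq:fail} and the subgradient inequality, this yields $\norm{u_i-c(x_i)}=o(s_i^2)$. Consequently $(u_i-\bc)/s_i\to\nabla c(\bx)d$ and
\[
h(u_i)-\bar f-\ip{\by}{u_i-\bc}\le-\tfrac12s_i^2\ip{d}{Hd}+o(s_i^2).
\]
Dividing by $\frac12s_i^2$ gives $\mathrm d^2h(\bc|\by)(\nabla c(\bx)d)+\ip{d}{Hd}\le0$, a contradiction.
\end{proof}

\end{document}
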